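\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Rob}{\mathcal E_\delta}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{On the loss of regularization in double backpropagation over wide ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gradient regularization is the first order approximation of Wasserstein distributionally robust learning, and double backpropagation is the standard algorithm for it. We determine what this algorithm does to ReLU ResNets and multilayer perceptrons of fixed depth at least two, with inputs on the sphere of $\R^d$, as the width tends to infinity in the tangent kernel scaling. The diffusion term of the penalty gets composed with an operator comparable to $d(-\Delta)^{-1}$, so both derivatives that the penalty should supply are lost.

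For the population square loss with uniform inputs, the penalty $\E|\nabla F|^2$ acts as a penalty on the size of the output. The learned function has the same Sobolev regularity as the target. For small attack radii there are targets on which no penalty weight gives a robust error appreciably below that of the zero predictor, while finite differences make the same network almost perfectly robust. With the penalty associated to a small $W_\infty$ adversary, square loss and symmetric noise, the algorithm can start at the common global minimizer of the robust and regularized risks and nearly quadruple the robust squared error in excess of the noise.
\end{abstract}

\maketitle

\section{Introduction}

Does training with a gradient penalty make a network smooth? The question matters because such penalties are a standard scalable substitute for adversarial training. Consider the \emph{distributionally robust} problem
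\begin{equation}\label{dro}
\inf_\theta\ \sup_{\tilde\mu:\,W_p(\mu_0,\tilde\mu)\le\delta}\ \E_{\tilde\mu}\,\ell(F_\theta(x),y),
\end{equation}
in which the adversary moves inputs but not labels. For $p\in[2,\infty]$ and uniformly smooth losses, it agrees up to $O(\delta^2)$ with the \emph{regularized} problem
\begin{equation}\label{reg}
\inf_\theta\ \E_{\mu_0}\ell(F_\theta(x),y)+\delta\big(\E_{\mu_0}\|\nabla_x\ell(F_\theta(x),y)\|_*^q\big)^{1/q},\qquad \tfrac1p+\tfrac1q=1 .
\end{equation}
C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos \cite{GG} establish this for ResNets. From the Pontryagin principle of \eqref{reg} they derive an algorithm that extends the \emph{double backpropagation} of Drucker and Le Cun \cite{DL}. For the ReLU activation, which their experiments use, they set second derivatives to zero, as automatic differentiation does. Their first open question asks what regularity the regularization enforces on the input-to-output map.

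We answer this question for the algorithm, on wide ReLU networks. The second derivative of the ReLU is a Dirac mass. For a single sample, dropping it gives the true gradient at almost every $\theta$. After averaging over a continuous distribution, it misses the motion of the kinks of the network. We prove that, in the wide limit, the missing term carries the whole smoothing effect of the penalty. In particular, the algorithm can fail on data for which \eqref{dro} and \eqref{reg} have exactly the same solution.

\subsection{Network models}

Let $d\ge3$, let $\Sp$ be the unit sphere of $\R^d$, and let $\nu$ be its uniform probability measure. Fix a depth $L\ge2$ and numbers $\alpha\ge0$, $h>0$. With $\sigma(z)=\max(z,0)$, the network of width $m$ is
\begin{equation}\label{net}
X_0=W_0x,\quad Z_l=m^{-1/2}W_lX_{l-1},\quad X_l=\alpha X_{l-1}+h\sigma(Z_l),\quad N_\theta(x)=m^{-1/2}v\cdot X_L ,
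\end{equation}
where $1\le l\le L$ and $X_l\in\R^m$. All parameters $\theta=(W_0,\dots,W_L,v)$ are trained, starting from $\theta^0$ with independent standard Gaussian entries. This is the tangent kernel scaling \cite{JGH}. As in \cite{COB}, we center the output and put $F_\theta=N_\theta-N_{\theta^0}$.

\begin{example}
For $\alpha=1$ we obtain the discretized ResNet of \cite[Examples 1.1 and 1.2]{GG}, preceded by a linear layer. For $\alpha=0$ we obtain a multilayer perceptron.
\end{example}

\subsubsection{Further notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, also for $\theta$. For a matrix, $\|\cdot\|$ is the operator norm. The norm of $L^2(\nu)$ is $\|\cdot\|_2$.
\item Functions on $\Sp$ are extended to be positively $1$-homogeneous, as $F_\theta$ is. We write $\nabla$ for the gradient in $\R^d$, so $x\cdot\nabla F=F$. The operators $\nabla_\Sp$, $\dv$ and $\Delta$ are those of the sphere, and $V^{\rm tan}=V-(x\cdot V)x$.
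\item $\Pi_k$ projects onto the spherical harmonics of degree $k$, where $-\Delta$ has eigenvalue $\omega_k=k(k+d-2)$. A continuous function $H$ on $[-1,1]$ also denotes the operator on $L^2(\nu)$ with kernel $H(x\cdot x')$. Its eigenvalue in degree $k$ is $\widehat H_k$.
\item Limits $m\to\infty$ are taken with all other quantities fixed, unless stated otherwise. We write $a\prec b$, or $a=\Op(b)$, if $|a|\le(\log m)^Cb$ for all large $m$, with $C$ independent of $m$ and of the inputs $x,x'$.
\end{itemize}

\subsection{Double backpropagation}

Define the \emph{gates} $D_l=\operatorname{diag}(\mathbf 1_{Z_l>0})$, with $D_0=I$, and
\[
M_l=\alpha I+hm^{-1/2}D_lW_l,\qquad J_{l,k}=M_l\cdots M_{k+1},\qquad A_l=J_{l,0}W_0,\qquad P_l=J_{L,l}^\top v .
\]
Then $X_l=A_lx$, and $P_l$ is the adjoint state. We define $\nabla N_\theta(x)=m^{-1/2}A_L^\top v$ at every $x$. This is the true gradient almost everywhere. Differentiating $z\cdot\nabla N_\theta(x)$ in $\theta$ \emph{with the gates held fixed} gives
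\begin{equation}\label{Phi}
\Phi_\theta(x)z=\Big(m^{-1/2}P_0\otimes z,\ \big(hm^{-1}D_lP_l\otimes A_{l-1}z\big)_{1\le l\le L},\ m^{-1/2}A_Lz\Big).
\end{equation}
The choice $z=x$ is ordinary backpropagation. For an objective $\E\,\Psi(F_\theta,\nabla F_\theta,y)$, double backpropagation uses the direction $\E[\Phi_\theta(x)V]$, with $V=(\partial_1\Psi)x+\partial_2\Psi$. We therefore study iterations
\begin{equation}\label{db}
\theta_{t+1}=\theta_t-\gamma\int\Phi_{\theta_t}(x)V_t(x)\,d\nu_t(x),\qquad \theta_0=\theta^0,\qquad F_t:=F_{\theta_t}.
\end{equation}

\begin{assumption}\label{growth}
The $\nu_t$ are probability measures on $\Sp$, and $\int|V_t|\,d\nu_t\le C_0(1+\sup_\Sp|\nabla F_t|)^{C_0}$ with $C_0$ independent of $m$. Otherwise $\nu_t$ and $V_t$ may depend on the data and the weights in any way.
\end{assumption}

\begin{example}\label{ex:alg}
For \eqref{reg}, $\nu_t$ is the input distribution of the current batch and
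\[
V_t(x)=\E\big[(\ell'+\ell''\beta\cdot\nabla F_t)x+\ell'\beta\,\big|\,x\big].
\]
Primes are derivatives in the first argument, and $\beta$ is the optimal first order displacement of the adversary, whose $L^p$ norm is at most $\delta$. This is the rule prescribed for the ReLU in \cite[Section 4]{GG}. Assumption \ref{growth} holds for every $p$ and every ground norm if the labels are bounded and $\ell',\ell''$ grow at most polynomially.
\end{example}

For the square loss and $p=\infty$, we express the objective of \eqref{dro} through the robust root mean square error
\[
\Rob(F)=\Big(\E\sup_{|z|\le\delta}|F(x+z)-y|^2\Big)^{1/2}.
\]

\subsection{The wide limit and its effective regularizer}

Our first result identifies the dynamics of $F_t$.

\begin{theorem}[Loss of two derivatives]\label{thm:main}
There are continuous functions $\Theta,B$ on $[-1,1]$, given in \eqref{kernels}, and constants $c,C>0$, all depending only on $(L,\alpha,h)$, with the following properties. Put
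\[
K(x,x')=\Theta(u)\,x'+B(u)\,(x-ux'),\qquad u=x\cdot x'.
\]
\begin{enumerate}
\item[(i)] Under Assumption \ref{growth}, for fixed $\gamma$ and $t$, with probability tending to one,
\[
\sup_\Sp|\nabla F_t|\prec1,\qquad
\sup_{x\in\Sp}\Big|F_{t+1}(x)-F_t(x)+\gamma\int K(x,x')\cdot V_t(x')\,d\nu_t(x')\Big|\prec m^{-1/6}.
\]
\item[(ii)] All $\widehat\Theta_k$ are positive. For $V\in L^2(\nu;\R^d)$,
\begin{equation}\label{U}
\int K(\cdot,x')\cdot V(x')\,d\nu(x')=\Theta\,\mathcal UV,\qquad \mathcal UV:=x\cdot V-\Lambda\dv V^{\rm tan},
\end{equation}
where $\Lambda=\sum_{k\ge1}\Lambda_k\Pi_k$ satisfies
\begin{equation}\label{Lambda}
c\,d/\omega_k\le\Lambda_k\le C\,d/\omega_k .
\end{equation}
In particular, $\|\mathcal UV\|_2\le C\sqrt d\,\|V\|_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function $\Theta$ is the neural tangent kernel. When $x\sim\nu$, the first variation of the objective is $x\cdot V-\dv V^{\rm tan}$, so kernel gradient descent would be \eqref{U} with $\Lambda=I$. The divergence is the diffusion term through which a gradient penalty smooths. The algorithm composes it with an operator comparable to an inverse Laplacian. For a general penalty, $V_t$ still depends on the gradient of the finite network, whose convergence we do not claim.
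\end{remark}

The dynamics closes for the objective
\begin{equation}\label{quad}
\tfrac12\E(F(x)-y)^2+\tfrac\lambda2\E|\nabla F(x)|^2,\qquad x\sim\nu,\quad \E y^2<\infty,\quad f(x):=\E[y|x].
\end{equation}
Its minimizer among homogeneous functions is $F^*_\lambda=\sum_k\Pi_kf/(1+\lambda(1+\omega_k))$. For comparison, we also consider ordinary backpropagation after $|\nabla F|^2=F^2+|\nabla_\Sp F|^2$ is replaced by the finite difference
\begin{equation}\label{fd}
F(x)^2+(d-1)\varepsilon^{-2}(F(x)-F(x'))^2,\qquad x'\text{ uniform on }\{x'\in\Sp:|x'-x|=\varepsilon\}.
\end{equation}
We say that training \emph{converges to} $F$ if there are deterministic functions $\bar F_t$ such that $\|F_t-\bar F_t\|_2\to0$ in probability as $m\to\infty$, for each $t$, and $\|\bar F_t-F\|_2\to0$ as $t\to\infty$.

\begin{theorem}[The gradient penalty acts as an output penalty]\label{thm:quad}
Let $\lambda\ge0$. Use exact expectations and a sufficiently small fixed step $\gamma$.
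\begin{enumerate}
\item[(i)] Double backpropagation on \eqref{quad} converges to
\[
F^{\rm db}_\lambda=\sum_{k\ge0}\frac{\Pi_kf}{1+\lambda\rho_k},\qquad \rho_0=1,\qquad c\,d\le\rho_k\le C\,d\quad(k\ge1).
\]
The $\rho_k$ do not depend on $f$ or $\lambda$, and $c,C>0$ depend only on $(L,\alpha,h)$.
\item[(ii)] Training with \eqref{fd} converges to a function $F^\varepsilon_\lambda$, and $F^\varepsilon_\lambda\to F^*_\lambda$ in $L^2$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

Thus the penalty that the algorithm enforces is comparable to $(\E F)^2+d\operatorname{Var}F$, a form of logit squeezing \cite{KKG}. For every $r\ge0$ we have $F^{\rm db}_\lambda\in H^r$ if and only if $f\in H^r$, whereas $F^*_\lambda$ gains two derivatives when $\lambda>0$. Tuning $\lambda$ cannot repair this.

\begin{corollary}\label{cor:all}
Let $0<\eta<1$ and $0<\delta\le\eta/(2\sqrt d)$. There is a polynomial $f$ such that, for $x\sim\nu$ and $y=f(x)$, we have $1\le\Rob(0)\le1+\eta$ and
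\[
\Rob(F^{\rm db}_\lambda)>1-\eta\quad\text{for every }\lambda\ge0,\qquad\qquad
\Rob(F^*_\lambda)<\eta\quad\text{for }\lambda=\frac{\eta}{4d}.
\]
For each fixed $\lambda$, the first bound also holds for the networks $F_t$ of Theorem \ref{thm:quad}(i), for all large $t$, with probability tending to one as $m\to\infty$. The second holds in the same sense for those of Theorem \ref{thm:quad}(ii), if $\varepsilon$ is small.
\end{corollary}

A version of Theorem \ref{thm:quad}(i) holds exactly, at every width and outside the kernel regime, for one hidden layer of normalized neurons.

\begin{proposition}\label{prop:exact}
Let $F=\sum_{i=1}^ma_i\sigma(w_i\cdot x)$ with fixed $a_i\in\R$. Train the unit vectors $w_i$ from any initialization, projecting each update onto $w_i^\perp$ and then normalizing. Double backpropagation on \eqref{quad} with step $\gamma$ has the same iterates as unpenalized training on the labels $y/(1+\lambda d)$ with step $\gamma(1+\lambda d)$.
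\end{proposition}

\subsubsection{First order robust training}

We now return to \eqref{reg} with $p=\infty$, the case used in the experiments of \cite{GG}, and take the square loss. The objective is
\begin{equation}\label{Udelta}
U_\delta(F)=\E\big[\tfrac12(F(x)-y)^2+\delta\,|F(x)-y|\,\|\nabla F(x)\|_*\big].
\end{equation}

\begin{assumption}\label{data}
The input has a density $\varrho$ with respect to $\nu$, and $b^{-1}\le\varrho\le b$. The label is $y=f(x)+\xi$, where $f$ is a polynomial of any degree. The noise $\xi$ is independent of $x$ and symmetric, with a bounded density and variance $\varsigma^2<\infty$. The ground norm is scaled so that $|z|\le\|z\|$.
\end{assumption}

\begin{theorem}[The algorithm learns the unregularized solution]\label{thm:robust}
Let Assumption \ref{data} hold. There are $c,C>0$, depending only on $(L,\alpha,h,b)$, such that the following is true for $0<\delta\le c/\sqrt d$ and every sufficiently large fixed $T$. Run double backpropagation on \eqref{Udelta} for $n=\lceil T/\gamma\rceil$ steps of size $\gamma\le1/m$, with fresh independent batches of any size. Then, with probability tending to one as $m\to\infty$,
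\[
\frac1n\sum_{t<n}\|F_t-f\|_2^2\le C\,d\,\delta^2\varsigma^2 .
\]
\end{theorem}

The required time $T$ depends on $f$, but the bound does not. The target is learned however fast it oscillates.

\begin{corollary}\label{cor:leave}
In Theorem \ref{thm:robust}, take $\varrho=1$ and the Euclidean norm. For every admissible $\delta$ and noise law there is a polynomial $f$ with the following properties. The initial function $F_0=0$ is the unique minimizer of both $\Rob$ and $U_\delta$ among homogeneous Lipschitz functions, and $\Rob(0)^2=\varsigma^2+1$. Nevertheless, for large $T$ and with probability tending to one,
\[
\frac1n\sum_{t<n}\Rob(F_t)^2\ge\varsigma^2+4-C\sqrt d\,\delta\varsigma .
\]
\end{corollary}

\subsection{Related results in the literature}

The expansions that link \eqref{dro} to regularization \cite{GCK,BDOW,GG,Sau} compare objectives. They do not address whether an algorithm minimizes them. Double backpropagation was used as a defense by Ross and Doshi-Velez \cite{RD}. Finlay and Oberman \cite{FO} replaced it by finite differences for efficiency. Theorem \ref{thm:quad} shows that this kind of replacement can change what is learned.

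The suspicion that ReLUs interfere with gradient penalties is not new. Etmann \cite{Et} derives the update formulas, describes the jumps of the penalized loss, and argues that they do little harm. Rodr\'iguez-Mu\~noz, Wang and Torralba \cite{RWT} find otherwise on ImageNet. Their ResNet-50 trained with a gradient penalty has robust accuracy $6.8\%$ with ReLU and $30.0\%$ with GELU, while adversarial training gives $31.6\%$ and $32.6\%$. They attribute the gap to nondifferentiability. For penalties on the parameter gradient, the experiments of \cite{DAM} trace a similar gap to the missing second derivative. These experiments lie outside our asymptotic regime. To our knowledge, the effect of the missing term on the learned function had not been computed before.

In the kernel regime, Gao et al.\ \cite{Gao} prove convergence of adversarial training. Cocola and Hand \cite{CH} show that wide shallow ReLU networks can fit derivatives at finitely many fixed points, which does not control the function between those points. Asymmetric tangent kernels for learning rules that are not gradients appear in \cite{EMG}.

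Our proofs use the arc-cosine kernels of \cite{CS} and the counting of changed gates from \cite{ALS}. The decay of the Taylor coefficients and eigenvalues of ReLU tangent kernels is studied in \cite{CX,BB,BGGB}, and we give a direct proof of the bounds we need. The new ingredients are the kernel $B$, the dimension-uniform comparison \eqref{Lambda}, and the control of input gradients along training. For the last, the usual bound $m^{2/3}$ on the number of changed gates is too weak for Theorem \ref{thm:main}, and we show that the iterates change only $\Op(\sqrt m)$ gates.

\subsection{Outline}

Section \ref{sec:wide} proves Theorem \ref{thm:main}(i). Section \ref{sec:eff} proves part (ii) and the results on the quadratic penalty. Section \ref{sec:rob} treats the objective \eqref{Udelta}, and Section \ref{sec:con} concludes.

\section{The wide limit}\label{sec:wide}

For standard Gaussians $Z,Z'$ with correlation $u$, put
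\[
\kappa_0(u)=\mathbb P(Z>0,Z'>0)=\frac14+\frac{\arcsin u}{2\pi},\qquad \kappa_1(u)=\E\,\sigma(Z)\sigma(Z').
\]
Then $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/(2\pi)$. Starting from $S_0(u)=u$ and $a_0=0$, define $q_l=S_l(1)>0$ and
\[
a_l=\alpha a_{l-1}+h\sqrt{\tfrac{q_{l-1}}{2\pi}},\qquad
S_l=\alpha^2S_{l-1}+2\alpha ha_{l-1}\sqrt{\tfrac{q_{l-1}}{2\pi}}+h^2q_{l-1}\kappa_1(S_{l-1}/q_{l-1}).
\]
Let $\Gamma_l=\alpha^2+h^2\kappa_0(S_{l-1}/q_{l-1})$, so that $S_l'=\Gamma_1\cdots\Gamma_l$. With $Q_l=(\Gamma_l-\alpha^2)\Gamma_{l+1}\cdots\Gamma_L$, set
\begin{equation}\label{kernels}
\Theta=uS_L'+\sum_{l=1}^LQ_lS_{l-1}+S_L,\qquad B=2S_L'+\sum_{l=1}^LQ_lS_{l-1}' .
\end{equation}
Thus $B$ is obtained by differentiating $\Theta$ while holding the gate factors $S_L'$ and $Q_l$ constant. Both functions are $\frac12$-H\"older.

\subsection{The network at initialization}

In this subsection $\theta=\theta^0$, and we write $\Phi^0=\Phi_{\theta^0}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(m^{-r})$ for every $r$. We use the standard bound on the norm of a Gaussian matrix and the inequalities of Chernoff, Bernstein and Hanson--Wright \cite{Ver}.

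\begin{lemma}\label{lem:init}
W.o.p., $|v|$ and all $\|W_l\|$ are at most $3\sqrt m$. Moreover, simultaneously for all $x,x'\in\Sp$, all entries of the following are $\Op(1)$:
\[
A_l(x),\quad m^{-1/2}W_lA_{l-1}(x),\quad P_l(x),\quad m^{-1/2}W_lJ_{l-1,k}(x)D_k(x)D_k(x')P_k(x')\quad(0\le k<l).
\]
\end{lemma}

\begin{proof}
The norm bounds are standard, and they give $\|M_l\|=O(1)$. Once $D_1,\dots,D_{l-1}$ are specified, $Z_l$ is linear in $x$. By the Sauer--Shelah lemma, $m$ linear forms on $\R^d$ have at most $(m+1)^d$ patterns of positivity. Hence the gates take at most $(m+1)^{dL}$ values as $x$ varies.

Condition on $W_0,\dots,W_{l-1}$. Then $A_{l-1}(x)$ takes polynomially many values. For each of them, the entries of $m^{-1/2}W_lA_{l-1}$ are centered Gaussians of variance $O(1)$. A union bound and induction handle the first two quantities. The last two have the form $Qv$, where $Q$ ranges over polynomially many matrices of norm $O(1)$ that do not depend on $v$. Another union bound finishes the proof.
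\end{proof}

\begin{lemma}\label{lem:kernel}
For each pair $x,x'\in\Sp$, w.o.p.\ and with constants independent of the pair, we have $m^{-1}|X_l(x)|^2=q_l+\Op(m^{-1/2})$ and
\[
\Phi^0(x)x\cdot\Phi^0(x')z=K(x,x')\cdot z+\Op(m^{-1/4})|z|\qquad\text{for all }z\in\R^d .
\]
\end{lemma}

\begin{proof}
Write $\langle a,b\rangle=a\cdot b/m$, and mark network quantities at $x'$ with a prime. By \eqref{Phi}, the left side equals
\begin{equation}\label{expand}
\langle P_0,P_0'\rangle\,x\cdot z+h^2\sum_{l=1}^L\langle D_lP_l,D_l'P_l'\rangle\langle X_{l-1},A_{l-1}'z\rangle+\langle X_L,A_L'z\rangle .
\end{equation}
It suffices to treat $z=x'$ and a fixed unit vector $z=e\perp x'$. Put $Y_l=A_l'e$.

\emph{Forward quantities.} Given the earlier layers, the coordinates of $(X_l,X_l',Y_l)$ are independent across neurons. By Lemma \ref{lem:init} their subgaussian norms are $\Op(1)$. By Bernstein's inequality, each average below is therefore within $\Op(m^{-1/2})$ of its conditional mean. Since $\kappa_1$ is Lipschitz, induction gives
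\[
\langle X_l,\mathbf 1\rangle=a_l+\Op(m^{-1/2}),\qquad \langle X_l,X_l'\rangle=S_l(u)+\Op(m^{-1/2}).
\]
Here and below the induction includes the pairs $(x,x)$ and $(x',x')$ where needed. Since $\kappa_0$ is $\frac12$-H\"older,
\begin{equation}\label{gates}
m^{-1}\tr(D_lD_l')=\kappa_0(S_{l-1}(u)/q_{l-1})+\Op(m^{-1/4}).
\end{equation}
We next show by induction that
\begin{equation}\label{tangent}
\langle\mathbf 1,Y_l\rangle\prec m^{-1/4},\qquad \langle X_l',Y_l\rangle\prec m^{-1/4},\qquad \langle X_l,Y_l\rangle=S_l'(u)\,x\cdot e+\Op(m^{-1/4}).
\end{equation}
This is clear for $l=0$. Let $(Z,Z',\zeta)$ be one coordinate of $(Z_l,Z_l',m^{-1/2}W_lY_{l-1})$. It is conditionally Gaussian. Write $\zeta$ as a multiple of $Z'$ plus a Gaussian independent of $Z'$, and integrate by parts in the latter. This gives
\[
\E[\mathbf 1_{Z'>0}\zeta]=O(|\E Z'\zeta|),\qquad
\E[\sigma(Z)\mathbf 1_{Z'>0}\zeta]=\E[Z\zeta]\,\mathbb P(Z>0,Z'>0)+O(|\E Z'\zeta|).
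\]
Now $\E Z'\zeta=\langle X_{l-1}',Y_{l-1}\rangle\prec m^{-1/4}$. The first bound in \eqref{tangent} follows, and the two terms of $\langle X_l,Y_l\rangle$ with coefficient $\alpha h$ are $\Op(m^{-1/4})$. The other two terms sum to $\Gamma_l(u)\langle X_{l-1},Y_{l-1}\rangle+\Op(m^{-1/4})$. This proves the third assertion, and the second is its case $x=x'$.

\emph{Adjoint quantities.} Let $Q$ have norm $O(1)$ and depend only on the layers before $k$. Let $w_i$ be the rows of $W_k$. W.o.p., for all $i$, we have $(Qw_i)_i\prec1$, $(Q^\top w_i)_i\prec1$ and $w_i\cdot Qw_i=\tr Q+\Op(\sqrt m)$. Whatever the gates are, it follows that
\[
m^{-1}\tr(M_kQM_k'^\top)=\big(\alpha^2+h^2m^{-1}\tr(D_kD_k')\big)\,m^{-1}\tr Q+\Op(m^{-1/2}).
\]
Iterate from $Q=D_lD_l'$, apply the Hanson--Wright inequality to $v$, and use \eqref{gates}. We get
\[
\langle D_lP_l,D_l'P_l'\rangle=m^{-1}\tr(D_lD_l')\,\Gamma_{l+1}(u)\cdots\Gamma_L(u)+\Op(m^{-1/4}).
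\]
Substitution in \eqref{expand} gives $\Theta(u)$ for $z=x'$ and $B(u)\,x\cdot e$ for $z=e$.
\end{proof}

\begin{lemma}\label{lem:small}
W.o.p., $\#\{i:|Z_{l,i}(x)|\le\tau\}=O(m\tau)$, uniformly in $x\in\Sp$ and $\tau\ge m^{-1/2}$.
\end{lemma}

\begin{proof}
For fixed $x$, the $Z_{l,i}$ are conditionally independent centered Gaussians of variance $q_{l-1}+o(1)$. Apply Chernoff's inequality for dyadic $\tau\le1$ and $x$ in a $1/m$-net. The map $x\mapsto Z_l(x)$ is $O(\sqrt m)$-Lipschitz, so moving to a net point changes each coordinate by $O(m^{-1/2})$.
\end{proof}

From now on we work on the event where Lemmas \ref{lem:init} and \ref{lem:small} hold, and Lemma \ref{lem:kernel} holds for all pairs in a $1/m$-net of polynomial size. This event depends only on $\theta^0$. A superscript $0$ marks values at $\theta^0$, and a dot marks the difference from them, as in $\dot Z_l=Z_l-Z_l^0$.

\subsection{The network near initialization}

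\begin{lemma}\label{lem:pert}
Let $|\dot\theta|\prec1$ and $x\in\Sp$. Then $\|\Phi_\theta(x)\|=O(1)$. If at most $s\ge1$ gates at $x$ differ from their initial values, then
\begin{equation}\label{sbound}
\|\Phi_\theta(x)-\Phi^0(x)\|\prec\sqrt{s/m},\qquad |\nabla F_\theta(x)|\prec1+s/\sqrt m .
\end{equation}
One can always take $s\prec m^{2/3}$. Moreover, for all $x,x'\in\Sp$ and $z\in\R^d$,
\begin{align}
F_\theta(x)&=\Phi^0(x)x\cdot\dot\theta+\Op(m^{-1/6}),\label{lin}\\
\Phi^0(x)x\cdot\Phi_\theta(x')z&=K(x,x')\cdot z+\Op(m^{-1/6})|z|.\label{unif}
\end{align}
\end{lemma}

\begin{proof}
We have $\|M_l\|=O(1)$ and $\|A_l\|,|P_l|=O(\sqrt m)$, which bounds $\Phi_\theta$. Next,
\[
\dot M_l=hm^{-1/2}(\dot D_lW_l^0+D_l\dot W_l),\quad
\dot A_l=M_l\dot A_{l-1}+\dot M_lA^0_{l-1},\quad
\dot P_{l-1}=M_l^\top\dot P_l+\dot M_l^\top P_l^0 .
\]
The diagonal matrix $\dot D_l$ has at most $s$ nonzero entries. By Lemma \ref{lem:init}, both $\dot D_lP_l^0$ and $m^{-1/2}\dot D_lW_l^0A_{l-1}^0$ have norm $\Op(\sqrt s)$. Induction gives $\|\dot A_l\|,|\dot P_l|\prec\sqrt s$, and the first bound in \eqref{sbound} follows from \eqref{Phi}.

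For the second, telescope in the other order:
\[
\sqrt m\,\nabla F_\theta^\top=\dot v^\top A_L+(P_0^0)^\top\dot W_0+\sum_{l=1}^L(P_l^0)^\top\dot M_lA_{l-1}.
\]
The terms containing $\dot v$ or $\dot W_l$ are $\Op(\sqrt m)$. Each remaining term is at most
\[
h\,|\dot D_lP_l^0|\ \big\|m^{-1/2}\dot D_lW_l^0(A^0_{l-1}+\dot A_{l-1})\big\|\prec s .
\]

Since $\sigma$ is Lipschitz, \eqref{net} gives $|\dot X_l|,|\dot Z_l|\prec1$. A changed gate has $|Z^0_{l,i}|\le|\dot Z_{l,i}|$. By Lemma \ref{lem:small}, layer $l$ has at most $O(m\tau)+|\dot Z_l|^2/\tau^2$ of them. Taking $\tau=m^{-1/3}$ gives $s\prec m^{2/3}$.

The segment from $\theta^0$ to $\theta$ splits into finitely many pieces on which the gates at $x$ are constant, because the $Z_{l,i}$ are piecewise polynomial along it. On each piece the derivative of $N$ is $\Phi(x)x\cdot\dot\theta$. Integrating and using \eqref{sbound} proves \eqref{lin}.

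Finally, suppose $|\tilde x-x|\le1/m$, and write $\tilde x=Ox$ for a rotation with $\|O-I\|\le1/m$. Let $\tilde\theta$ be $\theta^0$ with $W_0^0$ replaced by $W_0^0O$. Its gates at $x$ are those of $\theta^0$ at $\tilde x$, so $\|\Phi_{\tilde\theta}(x)-\Phi^0(\tilde x)\|=O(1/m)$. Hence $\|\Phi^0(\tilde x)-\Phi^0(x)\|\prec m^{-1/6}$. Together with Lemma \ref{lem:kernel} on the net, \eqref{sbound} and the H\"older continuity of $K$, this proves \eqref{unif}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

We show by induction on $t$ that
\begin{equation}\label{claim}
|\theta_t-\theta^0|\prec1,\quad\text{and at every $x$ only $\Op(\sqrt m)$ gates of $\theta_t$ and $\theta^0$ differ.}
\end{equation}
By \eqref{sbound} and Assumption \ref{growth}, this implies
\begin{equation}\label{conseq}
\sup|\nabla F_t|\prec1,\qquad\int|V_t|\,d\nu_t\prec1,\qquad\sup\|\Phi_{\theta_t}-\Phi^0\|\prec m^{-1/4}.
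\end{equation}
The theorem then follows by applying \eqref{lin} at times $t$ and $t+1$, and using \eqref{db} and \eqref{unif}.

The case $t=0$ is trivial. Assume \eqref{claim} at all times before $t$. By \eqref{conseq},
\begin{equation}\label{structure}
\theta_t-\theta^0=\int\Phi^0(x')\,d\mathbf V(x')+\Op(m^{-1/4}),
\end{equation}
where $\mathbf V=-\gamma\sum_{r<t}V_r\nu_r$ has total variation $\Op(1)$. In particular $|\theta_t-\theta^0|\prec1$.

Take $\theta=\theta_t$ and fix $x$. Call a vector \emph{spread} if it equals $U+U'$, where the entries of $U$ are $\Op(m^{-1/2})$ and $|U'|\prec m^{-1/4}$. Suppose that $\dot Z_k$ is spread, and put $\tau=m^{-1/2}+2\max_i|U_i|$. A changed gate in layer $k$ has $|Z^0_{k,i}|\le\tau$ or $|U_i'|\ge\tau/2$. The number of such gates is at most
\[
O(m\tau)+4|U'|^2/\tau^2\prec\sqrt m .
\]
Furthermore, $\sigma(Z_k)-\sigma(Z_k^0)-D_k^0\dot Z_k$ is supported on these gates and is bounded entrywise by $|\dot Z_{k,i}|$. Its norm is therefore $\Op(m^{-1/4})$.

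It remains to show that every $\dot Z_l$ is spread, which we do by induction on $l$. Put $I_0=\dot W_0x$ and $I_k=m^{-1/2}\dot W_kX_{k-1}$. By \eqref{Phi} and \eqref{structure},
\begin{equation}\label{source}
I_k=m^{-1/2}\int D_k^0(x')P_k^0(x')\,d\chi_k(x')+\Op(m^{-1/4}).
\end{equation}
Here $d\chi_0=x\cdot d\mathbf V$ and $d\chi_k=hm^{-1}X_{k-1}(x)\cdot A^0_{k-1}(x')\,d\mathbf V$ have total variation $\Op(1)$. We have $\dot X_0=I_0$ and $\dot Z_k=m^{-1/2}W_k^0\dot X_{k-1}+I_k$. If $\dot Z_k$ is spread for all $1\le k<l$, the preceding paragraph gives
\[
\dot X_k=M_k^0\dot X_{k-1}+hD_k^0I_k+\Op(m^{-1/4})
\]
for those $k$. With $h_0=1$ and $h_k=h$ for $k\ge1$, we obtain
\[
\dot Z_l=I_l+\sum_{k=0}^{l-1}h_k\,m^{-1/2}W_l^0J^0_{l-1,k}(x)D_k^0(x)I_k+\Op(m^{-1/4}).
\]
After inserting \eqref{source}, every integrand is a vector whose entries are $\Op(1)$ by Lemma \ref{lem:init}, multiplied by $m^{-1/2}$. Hence $\dot Z_l$ is spread. This proves \eqref{claim}.\qed

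\section{The effective regularizer}\label{sec:eff}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Write $[H]_n$ for the $n$th Taylor coefficient of $H$ at zero. In this subsection, $\asymp$ denotes two-sided bounds with constants that depend only on $(L,\alpha,h)$.

\begin{lemma}\label{lem:coef}
For all $n\ge0$, $[\Theta]_n\asymp[B]_n\asymp(n+1)^{-3/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the class of power series with nonnegative coefficients that are $O(n^{-3/2})$. It is closed under sums, products, and integration with a nonnegative constant term. We claim that $\arcsin R\in\mathcal C$ whenever $R$ is a nonconstant probability generating function with $R'\in\mathcal C$.

We have $(\arcsin R)'=R'\sum_{j\ge0}c_jR^{2j}$, where $c_j=\binom{2j}j4^{-j}$ is decreasing and at most $j^{-1/2}$. Let $\Sigma_j$ be the random walk from zero whose steps have generating function $R^2$. The steps have a finite mean $\bar\mu$. For $n\ge1$, let $\tau$ be the first $j$ with $\Sigma_j\ge n$. Markov's inequality gives $\mathbb P(\tau\le r)\le\bar\mu r/n$, so
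\[
\E\,\tau^{-1/2}\le\int_0^\infty\min\big(1,\bar\mu/(nr^2)\big)\,dr=2\sqrt{\bar\mu/n}.
\]
The walk cannot visit $n$ before time $\tau$. Once there, it stays for a mean time $(1-R(0)^2)^{-1}$. Therefore
\[
\Big[\sum_jc_jR^{2j}\Big]_n=\sum_jc_j\mathbb P(\Sigma_j=n)\le\frac{\E\,c_\tau}{1-R(0)^2}=O(n^{-1/2}).
\]
Multiplication by $R'\in\mathcal C$ preserves this bound, and integration proves the claim.

Apply the claim to $R=S_{l-1}/q_{l-1}$ and use $S_l'=\Gamma_lS_{l-1}'$. By induction, $\Gamma_l-\alpha^2$, $S_l'$ and $S_l$ belong to $\mathcal C$. Hence so do $\Theta$ and $B$.

For the lower bounds, the odd coefficients of $\Gamma_1=\alpha^2+h^2\kappa_0$ are $\asymp n^{-3/2}$. Every $\Gamma_l$ has a positive constant term, and $\Gamma_2$ has a positive linear term. So $[S_L']_n\ge c(n+1)^{-3/2}$ for all $n$. Since $S_L(0)>0$, the lower bounds follow from \eqref{kernels}.
\end{proof}

Let $e_{n,k}$ be the eigenvalue of the kernel $u^n$ in degree $k$. Then $0\le e_{n,k}\le1$, with $e_{n,k}=0$ for $n<k$ and $e_{k,k}>0$. In particular $\widehat\Theta_k>0$. Put $\mathcal B(u)=\int_0^uB$, so that $[\mathcal B]_n\asymp n^{-5/2}$ for $n\ge1$. Define a comparison kernel $H$ by
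\[
[H]_0=0,\qquad[H]_1=1,\qquad[H]_n=\frac{n^{-1/2}}{n(n-1)}\quad(n\ge2).
\]
Since the $e_{n,k}$ are nonnegative, $\widehat{\mathcal B}_k\asymp\widehat H_k$.

On the sphere, $-\Delta u^n=n(n+d-2)u^n-n(n-1)u^{n-2}$, and so
\[
\omega_ke_{n,k}=n(n+d-2)e_{n,k}-n(n-1)e_{n-2,k}.
\]
Multiply by $[H]_n$ and sum by parts. The boundary terms vanish because $n(n-1)[H]_n\to0$. For $k\ge1$ we get $\omega_k\widehat H_k=\sum_{n\ge1}g_ne_{n,k}$, where
\[
g_1=d-1-3^{-1/2},\qquad g_n=(d-1)\frac{n^{-1/2}}{n-1}+n^{-1/2}-(n+2)^{-1/2}\quad(n\ge2).
\]
Thus $g_n\asymp d\,n^{-3/2}\asymp d\,[\Theta]_n$, and $\omega_k\widehat{\mathcal B}_k\asymp d\,\widehat\Theta_k$. Setting $\Lambda_k=\widehat{\mathcal B}_k/\widehat\Theta_k$ gives \eqref{Lambda}.

The vector $B(u)(x-ux')$ is the spherical gradient of $\mathcal B(x\cdot x')$ in $x'$. For a harmonic $Y$ of degree $k$, it follows that
\[
\iint Y(x)\,B(u)(x-ux')\cdot V(x')\,d\nu(x)\,d\nu(x')=\widehat{\mathcal B}_k\int\nabla_\Sp Y\cdot V^{\rm tan}\,d\nu .
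\]
This is \eqref{U}. By duality, the norm of $\Lambda\dv$ on $L^2$ is at most $\sup_{k\ge1}\Lambda_k\sqrt{\omega_k}\le Cd/\sqrt{d-1}$, which gives the last assertion.\qed

\subsection{The quadratic penalty}

Let $\mathsf P_k$ be the Gegenbauer polynomial of the sphere, normalized by $\mathsf P_k(1)=1$. We use the following standard facts \cite{AH}. We have $|\mathsf P_k|\le1$ and $\mathsf P_k'(1)=\omega_k/(d-1)$. For $d\ge3$ and $|u|<1$, $\mathsf P_k(u)\to0$ as $k\to\infty$. Averaging over $\{x':x\cdot x'=u\}$ multiplies harmonics of degree $k$ by $\mathsf P_k(u)$.

\begin{proof}[Proof of Theorem \ref{thm:quad}]
For (i), we have $\nu_t=\nu$ and $V_t=(F_t-f)x+\lambda\nabla F_t$, which satisfies Assumption \ref{growth}. Since $F_t$ is Lipschitz and homogeneous,
\[
\mathcal UV_t=(I+\lambda\mathcal A)F_t-f,\qquad \mathcal A=I-\Lambda\Delta .
\]
The eigenvalues of $\mathcal A$ are $\rho_0=1$ and $\rho_k=1+\omega_k\Lambda_k\asymp d$ for $k\ge1$. In particular, $\mathcal A$ is bounded on $L^2$. Define $\bar F_0=0$ and
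\begin{equation}\label{limit}
\bar F_{t+1}=\bar F_t-\gamma\,\Theta\big((I+\lambda\mathcal A)\bar F_t-f\big).
\end{equation}
By Theorem \ref{thm:main}, $F_t$ satisfies the same recursion up to a uniform error $\Op(m^{-1/6})$. So $\|F_t-\bar F_t\|_2\prec m^{-1/6}$ for each $t$. Also,
\[
\Pi_k\bar F_t=\Big(1-\big(1-\gamma\widehat\Theta_k(1+\lambda\rho_k)\big)^t\Big)\frac{\Pi_kf}{1+\lambda\rho_k}.
\]
If $\gamma\,\Theta(1)\sup_k(1+\lambda\rho_k)\le1$, dominated convergence gives $\bar F_t\to F_\lambda^{\rm db}$.

For (ii), the field is radial: $V_t=((I+\lambda\mathcal A^\varepsilon)F_t-f)x$. Here $\mathcal A^\varepsilon=I+2(d-1)\varepsilon^{-2}(I-\mathcal S^\varepsilon)$, and $\mathcal S^\varepsilon$ averages over the points at distance $\varepsilon$. The same argument applies with the eigenvalues
\[
\rho_k^\varepsilon=1+2(d-1)\varepsilon^{-2}\big(1-\mathsf P_k(1-\varepsilon^2/2)\big).
\]
These tend to $1+\omega_k$ as $\varepsilon\to0$, and dominated convergence finishes the proof.
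\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Choose distinct points $z_1,\dots,z_n\in\Sp$, no two antipodal, such that every point of $\Sp$ is within $\delta/2$ of one of them. Put
\[
f=\sqrt d\,x_1+g,\qquad g=M\sum_{i=1}^n\mathsf P_k(x\cdot z_i).
\]
We choose $M$ large first and then $k$ large. We have $\|\sqrt d\,x_1\|_2=1$ and $|g|\le Mn$. As $k\to\infty$, $\|g\|_2\to0$ and $g(z_i)\to M$. So we may assume that $1\le\|f\|_2\le1+\eta$ and $g(z_i)\ge M/2$.

By Theorem \ref{thm:quad}, $F^{\rm db}_\lambda=a\sqrt d\,x_1+a'g$ with $0<a\le1$ and $a'\ge c_1a$. The constant $c_1>0$ is independent of $\lambda$ and $k$. There are two cases.

If $a\le\eta/2$, then $\|F_\lambda^{\rm db}-f\|_2\ge1-\eta/2$. So $\Rob(F)\ge\|F-f\|_2>1-\eta$ for all $F$ near $F_\lambda^{\rm db}$ in $L^2$.

If $a>\eta/2$, then $F_\lambda^{\rm db}(z_i)\ge c_1\eta M/4-\sqrt d\ge2$ by the choice of $M$. Since $F_\lambda^{\rm db}$ is continuous, any $F$ close enough to it in $L^2$ exceeds $1$ somewhere within $\delta/2$ of each $z_i$. Then $\Rob(F)\ge\int(1-f)\,d\nu=1$. This proves the first bound, both for $F_\lambda^{\rm db}$ and for the trained networks.

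For $\lambda=\eta/(4d)$, we use $1+\omega_1=d$ to get
\[
\Rob(F^*_\lambda)\le\lambda d+\|g\|_2+\sqrt d\,\delta+\frac{(1+\delta)Mn}{\lambda\omega_k}<\eta
\]
for large $k$. For training with \eqref{fd}, the operator $\Theta(I+\lambda\mathcal A^\varepsilon)$ is bounded on $C(\Sp)$. So $F_t\to\bar F_t$ uniformly, in probability. The limits $t\to\infty$ and $\varepsilon\to0$ take place in the span of $x_1$ and $g$, so they are uniform too. Since $\Rob$ is Lipschitz for the uniform norm, the second bound passes to the trained networks.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Let $z\perp w_i$, and let $g$ be a standard Gaussian vector in $\R^d$. The gate $\mathbf 1_{w_i\cdot g>0}$ is constant in the direction $z$. Homogeneity and Gaussian integration by parts give
\begin{align*}
a_i\int\mathbf 1_{w_i\cdot x>0}\,z\cdot\nabla F\,d\nu
&=a_i\E[\mathbf 1_{w_i\cdot g>0}\,z\cdot\nabla F(g)]\\
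&=a_i\E[\mathbf 1_{w_i\cdot g>0}(z\cdot g)F(g)]
=d\,a_i\int\mathbf 1_{w_i\cdot x>0}(z\cdot x)F\,d\nu .
\end{align*}
The left side is the derivative of $\frac12\int|\nabla F|^2d\nu$ in the direction $z$ of $w_i$, computed with fixed gates. The right side is the corresponding derivative of $\frac d2\|F\|_2^2$. Finally, $\|F-f\|_2^2+\lambda d\|F\|_2^2$ differs by a constant from $(1+\lambda d)\|F-f/(1+\lambda d)\|_2^2$.
\end{proof}

\section{First order robust training}\label{sec:rob}

The number of steps now grows with $m$, so we use Lemma \ref{lem:pert} in place of Theorem \ref{thm:main}(i). Part of each update moves the parameters almost without changing the function. We subtract this part and prove an energy inequality for the rest.

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Put $e_t=F_t-f$ and $\phi(r)=\E\sign(r-\xi)$. By Assumption \ref{data}, $r\phi(r)\ge0$ and $|\phi(r)|=O(|r|)$. By Example \ref{ex:alg},
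\[
\theta_{t+1}=\theta_t-\gamma\int\Phi_{\theta_t}(x)\big[(e_t+c_t)x+G_t\big]\varrho\,d\nu+\mathcal M_{t+1}-\mathcal M_t .
\]
Here $\mathcal M$ is the martingale of sampling errors, with $\mathcal M_0=0$, and
\[
c_t=\delta\,\phi(e_t)\|\nabla F_t\|_*,\qquad G_t=\delta\,\E_\xi|e_t-\xi|\ \mathbf n_t .
\]
The vector $\mathbf n_t$ is a subgradient of $\|\cdot\|_*$ at $\nabla F_t$, so $|\mathbf n_t|\le1$. Let $u_t=\mathcal U(\varrho G_t)$. By Theorem \ref{thm:main}(ii),
\begin{equation}\label{ubound}
\|u_t\|_2\le\delta_1(\|e_t\|_2+\varsigma),\qquad\delta_1:=Cb\sqrt d\,\delta .
\end{equation}
We choose the constant $c$ of the theorem so that $\delta_1\le1/(4b)$.

Let $\tau$ be the first $t\le n$ with $|\theta_t-\theta^0|>\log m$, and let $\tau=n$ if there is none. For $t<\tau$, Lemma \ref{lem:pert} gives $|e_t|\prec1$ and $|\nabla F_t|\prec m^{1/6}$. These bounds and those below are uniform in $t$. Conditionally on $\theta^0$,
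\[
\E|\mathcal M_\tau|^2\prec n\gamma^2m^{1/3}\prec m^{-2/3}.
\]
By Doob's inequality, $\max_{t\le\tau}|\mathcal M_t|\le m^{-1/6}$ with probability tending to one. We assume this from now on.

\emph{The part that does not change the function.} Define
\[
\zeta_t=\mathcal M_t-\gamma\sum_{r<t}\int\Phi_{\theta_r}(x)[\varrho G_r-u_rx]\,d\nu,\qquad
w^*=\int\Phi^0(x)x\,(\Theta^{-1}f)(x)\,d\nu .
\]
The function $\Theta^{-1}f$ is a polynomial, because $f$ is. We have $\mathcal U(\varrho G_r-u_rx)=0$ and $\gamma n\le T+1$. So \eqref{U} and \eqref{unif} give, for $t\le\tau$,
\[
|\zeta_t|\prec1,\qquad\Phi^0(x)x\cdot\zeta_t\prec m^{-1/6},\qquad\Phi^0(x)x\cdot w^*=f(x)+\Op(m^{-1/6}).
\]
Also $|w^*|^2=\int f\,\Theta^{-1}f\,d\nu+o(1)$. Let $w_t=\theta_t-\theta^0-\zeta_t-w^*$. Then, exactly,
\begin{equation}\label{w}
w_{t+1}=w_t-\gamma\int\Phi_{\theta_t}(x)x\,\big[\varrho(e_t+c_t)+u_t\big]\,d\nu .
\end{equation}
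For $t<\tau$, the estimates \eqref{sbound} and \eqref{lin} give
\[
\tilde e_t(x):=\Phi_{\theta_t}(x)x\cdot w_t=e_t(x)+\Op(m^{-1/6}).
\]

\emph{The energy inequality.} The term $c_t$ may be large, but it has the sign of $e_t$. If $c_t\tilde e_t<0$ at some point, then $e_t$ and $\tilde e_t$ have opposite signs there, so both are $\Op(m^{-1/6})$. At such a point,
\[
|c_t\tilde e_t|=O\big(|\nabla F_t|\,|e_t|\,|\tilde e_t|\big)\prec m^{-1/6}.
\]
Moreover $|w_{t+1}-w_t|^2\prec\gamma^2m^{1/3}\le\gamma m^{-2/3}$. Expanding the square in \eqref{w}, and then using \eqref{ubound} and Young's inequality, we obtain
\begin{align*}
|w_{t+1}|^2-|w_t|^2&\le-2\gamma\big(b^{-1}\|e_t\|_2^2-\|u_t\|_2\|e_t\|_2\big)+\gamma\,\Op(m^{-1/6})\\
&\le-\gamma b^{-1}\|e_t\|_2^2+2\gamma b\,\delta_1^2\varsigma^2+\gamma\,\Op(m^{-1/6}).
\end{align*}
Summing over $t<\tau$ gives
\begin{equation}\label{energy}
|w_\tau|^2+\frac\gamma b\sum_{t<\tau}\|e_t\|_2^2\le\int f\,\Theta^{-1}f\,d\nu+2b\,\delta_1^2\varsigma^2\gamma n+o(1).
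\end{equation}
Hence $|w_\tau|=O(1)$. By the Cauchy--Schwarz inequality, also
\[
|\zeta_\tau|\le o(1)+O(\gamma)\sum_{t<\tau}(\|e_t\|_2+\varsigma)=O(1).
\]
So $|\theta_\tau-\theta^0|=O(1)$, which forces $\tau=n$ for large $m$. Divide \eqref{energy} by $\gamma n/b$ and take $T\ge\int f\,\Theta^{-1}f\,d\nu/(d\delta^2\varsigma^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:leave}]
Let $(r,\varphi)$ be polar coordinates for $(x_1,x_2)$. Fix an integer
\[
k\ge\max\{\pi/\delta,\ 2/(\delta\,\E|\xi|)\}.
\]
If $\psi(r)=r^kQ(r^2)$ for a polynomial $Q$, then $f=\psi(r)\cos k\varphi$ is a polynomial and $\|f\|_2^2=\frac12\|\psi\|_2^2$. By the Weierstrass theorem, such $\psi$ approximate uniformly any continuous function on $[0,1]$ that vanishes near zero. Approximating a cutoff of the constant $\sqrt2$ and normalizing, we arrange that $|\psi|\le2$ and $\|f\|_2=1$.

The vector field $\partial_\varphi$ preserves $\nu$ and has length at most one. Integration by parts gives $|\int Ff\,d\nu|\le\frac2k\int|\nabla F|\,d\nu$. By symmetry, $\E|a-\xi|\ge\E|\xi|$ for all real $a$. Therefore
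\[
U_\delta(F)-U_\delta(0)\ge\tfrac12\|F\|_2^2+\big(\delta\,\E|\xi|-\tfrac2k\big)\int|\nabla F|\,d\nu\ge\tfrac12\|F\|_2^2 .
\]

Rotation of $(x_1,x_2)$ by $\pi/k$ moves each point by at most $\delta$, preserves $\nu$, and changes the sign of $f$. The adversary may apply this rotation or do nothing. Hence
\[
\Rob(F)^2\ge\varsigma^2+\max\{\|F-f\|_2^2,\|F+f\|_2^2\}\ge\varsigma^2+1+\|F\|_2^2 ,
\]
with equality for $F=0$. So zero is the unique minimizer of both risks. Finally, $\|F+f\|_2^2\ge4-4\|F-f\|_2$. Average over the iterates, and apply the Cauchy--Schwarz inequality and Theorem \ref{thm:robust}.
\end{proof}

\section{Conclusions}\label{sec:con}

Passing from robust learning to double backpropagation takes two steps: replacing the min-max objective by a regularized one, and differentiating the latter. For wide ReLU networks in the kernel scaling, the second step can fail even when the first preserves the minimizer exactly. The algorithm loses two derivatives, and a quadratic gradient penalty becomes a penalty on the output. For that penalty, finite differences restore the intended solution using two network evaluations per sample.

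Our results have three main restrictions. The inputs lie on a sphere. Except in Proposition \ref{prop:exact}, the width tends to infinity before the training time does. The long time results concern the square loss with exact expectations or fresh samples, although Theorem \ref{thm:main} covers general losses and batches. The long time behavior under the cross-entropy loss, and that of deep networks that learn features, remain open.

\end{document}
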